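# A Critical Hurst Index 3/5 for the Wick Nadaraya–Watson Estimator without Strong Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far dissipativity can be weakened for the Wick Nadaraya–Watson drift estimator in a scalar equation with additive fractional noise of Hurst index $H>1/2$. The equation is sampled up to time $T\to\infty$ with step $o(\log^{-2}T)$. For a linear drift of slope $-M_n\le0$, $M_n\to0$, started at its equilibrium, some bandwidth makes the estimator consistent if and only if $H<3/5$ or $TM_n^{5H-2}\to\infty$. In particular, every bandwidth fails at the zero drift when $H\ge3/5$. This is the only failure among bounded non-increasing $C^1$ drifts that have a bounded derivative and vanish somewhere.

## 1. Introduction

Let $X$ solve the stochastic differential equation
$$dX_t=b(X_t)\,dt+\sigma\,dB_t,\qquad X_0=x_0,\tag{1}$$
where $\sigma>0$ and $B$ is a fractional Brownian motion (fBm) with Hurst index $H\in(1/2,1)$. The process is sampled at the times $t_k=k\alpha$, $0\le k\le n$, with step $\alpha=\alpha_n$ and horizon $T=n\alpha$. We ask how much mean reversion a kernel estimator of $b$ needs.

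For a linear drift, Kleptsyna and Le Breton (2002) study maximum likelihood, and Hu and Nualart (2010) study least squares based on the Skorokhod integral. Hu, Nualart and Zhou (2019) extend the latter to nonlinear drifts under strong dissipativity, which for (1) means $b'\le-M<0$.

Nonparametric work on one long path uses the same condition. Saussereau (2014) considers weighted kernel estimators. Comte and Marie (2019) introduce a Nadaraya–Watson estimator based on the Skorokhod integral. They bound its error by $h+h^{-2}T^{H-1}$, where $h$ is the bandwidth, provided its normalized denominator has a positive limit. Han and Zhang (2022) consider the discrete version
$$\hat b_{n,h}(x)=\frac{\sum_{k<n}\big(F_k\int_{t_k}^{t_{k+1}}b(X_s)\,ds+\sigma F_k\diamond\Delta_kB\big)}{\alpha\sum_{k<n}F_k},\qquad F_k=K\Big(\frac{X_{t_k}-x}{h}\Big),\tag{2}$$
where $\diamond$ is the Wick product and $\Delta_kB=B_{t_{k+1}}-B_{t_k}$. This is the form analysed in their Eq. (10), in which the Wick product acts on the noise. Like its continuous counterpart, it involves the unknown $b'$. Such estimators are the targets of computable approximations (Comte and Marie, 2019; Marie, 2023). We call (2) *consistent* if its denominator is positive with probability tending to one and $\hat b_{n,h}(x)-b(x)\to0$ in probability.

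The consistency theorem of Han and Zhang assumes that $b$ is both bounded and strongly dissipative. No drift has both properties, since $b'\le-M$ gives $|b(y)-b(0)|\ge M|y|$. This raises two questions. If boundedness is dropped, how small may $M$ be? If boundedness is kept, so that $M=0$, does consistency survive? For Brownian noise, recurrence is enough (Bandi and Phillips, 2003). We show that this is false for fractional noise. Throughout, $h\to0$, $T\to\infty$ and $\alpha\log^2T\to0$.

Our main result, Theorem 11, concerns $b(y)=-M(y-x_0)$ with $0\le M=M_n\to0$. Put
$$\ell=\min(T,1/M),\qquad r_n^2=\frac{\ell^{5H-2}}{T}\cdot\frac{h^{1/H}+\alpha}{h^3}.\tag{3}$$
Then (2) is consistent if and only if $r_n\to0$. At the zero drift, where $X$ is recurrent, a consistent bandwidth therefore exists exactly when $H<3/5$. For $H>3/5$, every bandwidth also fails when $T^{-1}\ll M\le T^{-1/(5H-2)}$, although the sample then covers a growing number of relaxation times.

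Theorem 12 gives consistency, with a polynomial rate in the noise term, for every $H>1/2$. It covers bounded non-increasing $C^1$ drifts with bounded derivative that either change sign, or are nonzero and satisfy an integral condition at infinity. Hence, among such drifts with a zero, $b\equiv0$ is the only exception.

The value $3/5$ can be understood as follows. When $b=0$, the Wick correction is a sum of values of $K'$ with weights of order $T^{2H-1}$. For a fixed bandwidth, the unweighted functional has order $T^{(1-H)/2}$ (Hu, Nualart and Xu, 2014), while the denominator has order $T^{1-H}$. The ratio is $T^{(5H-3)/2}$. To obtain a lower bound in probability for all bandwidths, we split independent Gaussian bumps off the noise, a familiar device for Gaussian processes, and apply an anti-concentration inequality. The same splitting gives a comparison of occupation times that replaces the ergodic theorem.

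Section 2 contains the assumptions and these two tools. Section 3 proves the lemmas and then the main theorems.

## 2. Preliminaries

After replacing $X$ by $X/\sigma$, we take $\sigma=1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Estimates are meant for large $n$. We write $\underline t$ for the largest $t_k\le t$.

Let $\phi(t)=H(2H-1)|t|^{2H-2}$. The Wiener integral of $g$ has variance $\|g\|_{\mathcal H}^2=\iint g(s)g(t)\phi(t-s)\,ds\,dt$. For bounded $g$ with compact support (Pipiras and Taqqu, 2000; Nualart, 2006),
$$\|g\|_{\mathcal H}^2=c_H\int|\hat g(\omega)|^2|\omega|^{1-2H}d\omega,\qquad\|g\|_{\mathcal H}\le C\|g\|_{L^{1/H}}.$$
Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\int gf\Big|\le C\|g\|_{\mathcal H}\Big(\int|\hat f(\omega)|^2|\omega|^{2H-1}d\omega\Big)^{1/2}.\tag{4}$$
If $f$ is the indicator of an interval of length $d$, the last factor is $Cd^{1-H}$.

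For $s\le t$, the Malliavin derivative of $X_t$ is $D_sX_t=J_{s,t}:=\exp\int_s^tb'(X_r)\,dr$. All our drifts are non-increasing, so $J_{s,t}\le1$. Set
$$\rho(t,r)=\int_0^tJ_{s,t}\phi(r-s)\,ds,\qquad\rho_{kl}=\int_{t_l}^{t_{l+1}}\rho(t_k,r)\,dr,\qquad G_k=K'\Big(\frac{X_{t_k}-x}h\Big).$$
The Wick product in (2) is the Skorokhod integral of $F_k\mathbf 1_{[t_k,t_{k+1})}$, namely
$$F_k\diamond\Delta_kB=F_k\Delta_kB-h^{-1}G_k\rho_{kk}.\tag{5}$$
In particular it is a functional of the path of $B$, so we may use any realization of $B$. The covariance formula for Skorokhod integrals (Nualart, 2006, Proposition 1.3.1) gives, for any set of indices,
$$\mathbb E\Big(\sum_kF_k\diamond\Delta_kB\Big)^2=\sum_{k,l}\mathbb E[F_kF_l]\,\mathbb E[\Delta_kB\Delta_lB]+h^{-2}\sum_{k,l}\mathbb E[G_kG_l\rho_{kl}\rho_{lk}].\tag{6}$$

We need two classical inequalities. Let $Q(Y;u)=\sup_y\mathbb P(y\le Y\le y+u)$. For independent $Y_j$ and $0<u\le v$, the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that
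$$Q\Big(\sum_jY_j;v\Big)\le\frac{Cv}u\Big(\sum_j\big(1-Q(Y_j;u)\big)\Big)^{-1/2}.\tag{7}$$
Gaussian vectors with non-negative correlations are associated (Pitt, 1982). Hence, if $U,V$ are limits in probability of non-decreasing functions of the increments of $B$ along finite partitions, then
$$\mathbb P(U\le u,\,V\le v)\ge\mathbb P(U\le u)\,\mathbb P(V\le v).\tag{8}$$

Assumptions i and ii below are always in force. Assumptions iii and iv are alternatives.

**i.** The kernel $K\not\equiv0$ is non-negative, of class $C^1$ on $\mathbb R$, and vanishes outside $[-1,1]$. The bandwidth $h=h_n$ is deterministic and tends to $0$.

**ii.** $T\to\infty$ and $\alpha\log^2T\to0$.

**iii.** $b(y)=-M(y-x_0)$, where $M=M_n\ge0$ and $M_n\to0$.

**iv.** The drift is a fixed non-increasing $C^1$ function with $b$ and $b'$ bounded, and one of the following holds:

- (a) $b$ takes both signs;
- (b) $b\not\equiv0$, $b\ge0$ and $\int_1^\infty b(y)y^{1/H-2}dy<\infty$, or the same is true of $y\mapsto-b(-y)$.

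The sampling condition of Han and Zhang gives $\alpha T\to0$, and so implies ii.

**Proposition 1.** *There is $c_0=c_0(H)>0$ with the following property. Let $\psi$ vanish outside $[0,2]$ and have total variation at most $6$ on $\mathbb R$. For every $\delta>0$, an fBm can be realized as*
$$B_t=\tilde B_t+c_0\delta^H\sum_{j\ge0}\xi_j\int_0^{t/\delta-j}\psi(s)\,ds,$$
*where $\tilde B$ is a continuous centered Gaussian process and the $\xi_j$ are independent standard normal variables, independent of $\tilde B$.*

**Proof of Proposition 1.** By self-similarity, take $\delta=1$. We have $|\hat\psi(\omega)|\le C/(1+|\omega|)$. For a finite sum $f=\sum a_j\psi(\cdot-j)$, periodicity gives
$$\int|\hat f|^2|\omega|^{2H-1}d\omega\le C\sum_{k\in\mathbb Z}(1+|k|)^{2H-3}\int_0^{2\pi}\Big|\sum_ja_je^{-ij\omega}\Big|^2d\omega\le C\sum_ja_j^2.$$
For a step function $g$, choose $a_j=\int g\,\psi(\cdot-j)$. Then (4) yields $c_0^2\sum a_j^2\le\|g\|_{\mathcal H}^2$. Thus the covariance of fBm minus that of the series is non-negative definite. Let $\tilde B$ have this covariance. Its increments have variance at most $|t-s|^{2H}$, so it has a continuous version. $\square$

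Put $\lambda=(\log T)^{2/3}$. The letter $\Lambda$ denotes $e^{C\lambda}=T^{o(1)}$, where $C$ may change from line to line. An event is *overwhelming* if its complement has probability $O(T^{-p})$ for every $p$. The event
$$|B_t-B_s|\le\lambda\max(|t-s|^{1/2},|t-s|^H)\quad\text{for all }s,t\le T\tag{9}$$
is overwhelming. Indeed, Fernique's theorem on the intervals $[j,j+2]$ and Gaussian tail bounds for pairs of integer times bound the probability of its complement by $CT^2e^{-c\lambda^2}$. For bounded $b$, (9) and ii imply $|X_t-X_{\underline t}|\le1$ on $[0,T]$.

The next proposition compares occupation times on all time intervals at once. Its subpolynomial loss is the cost of a Gaussian shift, as in Aurzada and Dereich (2013).

**Proposition 2.** *Assume iv and fix $R>0$. Let $v=v_n:\mathbb R\to[0,1]$ be Borel and vanish outside $[-R,R]$. Let $\pi(r)$ be either $r$ or $\underline r$. With overwhelming probability, for all $0\le s\le t\le T$,*
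$$\|v\|_{L^1}\int_s^t\mathbf 1_{\{|X_r|\le R\}}dr\le\Lambda\Big(1+\int_s^tv(X_{\pi(r)})\,dr\Big).$$

**Proof of Proposition 2.** Use Proposition 1 with $\delta=1$ and $\psi=\mathbf 1_{[0,1]}$. For $j\ge1$, put
$$U_j=\mathbf 1_{\{|\xi_{j-1}|\le\lambda\}}\int_j^{j+1}\mathbf 1_{\{|X_{\pi(r)}|\le R+1\}}dr,\qquad V_j=\int_j^{j+1}v(X_{\pi(r)})\,dr.$$
Let $\mathcal G_j$ be generated by $\tilde B$ and the $\xi_i$ with $i\le j$ or $i\equiv j\pmod2$. Then $U_j,V_j$ are $\mathcal G_j$-measurable, and $\mathcal G_j$ is obtained from $\mathcal G_{j-2}$ by adding the independent variable $\xi_{j-1}$.

Fix $r\in[j,j+1]$ and condition on $\mathcal G_{j-2}$. Then $X_{\pi(r)}=\Phi(\xi_{j-1})$, where
$$\Phi'=c_0\int_{j-1}^{j\wedge\pi(r)}J_{s,\pi(r)}\,ds\in[c,C].$$
The interval $\Phi^{-1}[-R-1,R+1]$ has bounded length. If it misses $[-\lambda,\lambda]$, the time $r$ contributes nothing to $U_j$. Otherwise the conditional density of $X_{\pi(r)}$ varies by a factor at most $\Lambda$ on $[-R-1,R+1]$. Integrating in $r$, we get
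$$\mathbb E[V_j\mid\mathcal G_{j-2}]\ge\vartheta\,\mathbb E[U_j\mid\mathcal G_{j-2}],\qquad\vartheta=\|v\|_{L^1}/\Lambda\le1.$$

Since $e^{y-z}\le1+2y-z/2$ for $y,z\in[0,1]$, we have $\mathbb E[e^{\vartheta U_j/4-V_j}\mid\mathcal G_{j-2}]\le1$. The sum of $\vartheta U_j/4-V_j$ over a progression $i,i+2,\dots,i'$ therefore exceeds $\lambda^2$ with probability at most $e^{-\lambda^2}$. There are $O(T^2)$ such progressions. With overwhelming probability, none of these sums exceeds $\lambda^2$, all $|\xi_j|\le\lambda$ for $j\le T$, and (9) holds. Finally, $[s,t]$ is a union of intervals $[j,j+1)$ with $j\ge1$ and a remainder of length at most $2$. Adding the two parities proves the claim. $\square$

## 3. Asymptotic behavior of the estimator

Fix $x\in\mathbb R$. When the denominator is positive,
$$\hat b_{n,h}(x)-b(x)=I_n+\frac{N_n}{S_n},\qquad N_n=\sum_{k<n}F_k\diamond\Delta_kB,\qquad S_n=\alpha\sum_{k<n}F_k,\tag{10}$$
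where $|I_n|\le\|b'\|_\infty\big(h+\sup_{t\le T}|X_t-X_{\underline t}|\big)$.

Lemmas 3–7 assume iii. By translation we take $x_0=0$, so that $X_t=\int_0^te^{-M(t-r)}dB_r$ and $\rho$ is deterministic. Note that $\ell\to\infty$ and $M\le1/\ell$. Put $a(t)=(t\wedge\ell)^H$.

**Lemma 3.** *Under iii, for $0\le s<t\le T$, $r\in[0,T]$ and $u,v\in\mathbb R$,*
$$\|X_t-X_s\|_2\le Ca(t-s),\qquad\operatorname{Var}\big(uX_s+v(X_t-X_s)\big)\ge c\big(u^2a(s)^2+v^2a(t-s)^2\big),$$
$$\rho(t,r)\le C\ell\,(\ell\vee|t-r|)^{2H-2}.$$
*In particular, for $s>0$ the densities of $X_s$ and $(X_s,X_t)$ are at most $C/a(s)$ and $C/(a(s)a(t-s))$.*

**Proof of Lemma 3.** Write
$$X_t-X_s=(e^{-M(t-s)}-1)X_s+\int_s^te^{-M(t-r)}dB_r.$$
By the $L^{1/H}$ bound, the integral has norm at most $Ca(t-s)$, and $\|X_s\|_2\le C\ell^H$. Also $1-e^{-M(t-s)}\le a(t-s)/\ell^H$. This gives the first estimate.

The variable $uX_s+v(X_t-X_s)$ is the Wiener integral of a function $g$ that equals $ve^{-M(t-r)}$ on $(s,t]$. Testing $g$ in (4) against the indicator of $[t-((t-s)\wedge\ell),t]$ gives $|v|a(t-s)\le C\|g\|_{\mathcal H}$. A special case of this is $\|X_s\|_2\ge ca(s)$. The triangle inequality and the first estimate now give $|u|a(s)\le C\|g\|_{\mathcal H}$.

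Splitting the integral defining $\rho$ at $|r-s|=\ell$ gives $\rho\le C\ell^{2H-1}$. If $d=|t-r|>\ell$, then $M=1/\ell$. Splitting at $|r-s|=d/2$ then gives $\rho\le C\ell d^{2H-2}+Ce^{-d/(2\ell)}d^{2H-1}\le C\ell d^{2H-2}$. $\square$

The next lemma is a local time approximation of the kind used by Wang and Phillips (2009).

**Lemma 4.** *Assume iii and $MT\to\mu\in[0,\infty]$. There are random variables $L_\eta$, $0\le\eta<1$, with $L_0>0$ almost surely and $L_\eta\to L_0$ in probability as $\eta\to0$, for which the following holds. Let $g\ge0$ be bounded and Borel with compact support and $\int g=1$. If $\beta,w\to0$ and $wT\ell^{-H}/\beta\to\infty$, then*
$$W_n=\frac{\beta\ell^H}{wT}\sum_{k:\ \eta T<k\beta\le T-\beta}g\Big(\frac{X_{k\beta}-x}w\Big)\longrightarrow L_\eta\quad\text{in law}.$$

**Proof of Lemma 4.** Let $Z^n_t=\ell^{-H}X_{Tt}$ for $t\in[0,1]$. Then $W_n$ is a Riemann sum along $Z^n$ of an approximate Dirac mass that concentrates at $0$. The diagonal terms in $\mathbb EW_n^2$ total $O(\beta\ell^H/(wT))\to0$. By Lemma 3, the density of $(Z^n_s,Z^n_t)$ is at most the integrable function $Cs^{-H}(t-s)^{-H}$. The other terms near the diagonal or the axes are therefore uniformly negligible, and we may pass to the limit in first and second moments.

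Suppose $\mu=\infty$. Then $\operatorname{Var}Z^n_s\to v^2:=\|e^{-\cdot}\mathbf 1_{\mathbb R_+}\|_{\mathcal H}^2$ for $s>0$. The bound on $\rho$ gives $0\le\operatorname{Cov}(Z_s^n,Z_t^n)\le C(MT|t-s|)^{2H-2}\to0$ for $s\ne t$. So $W_n$ converges in $L^2$ to the constant $L_\eta=(1-\eta)/(v\sqrt{2\pi})$.

Suppose $\mu<\infty$. Then $Z^n$ converges in law in $C[0,1]$ to $Z$, a constant multiple of the fractional Ornstein–Uhlenbeck process with parameter $\mu$. Let $p_{s,t}$ be the density of $(Z_s,Z_t)$, and let $L^\varepsilon(Z)=(2\varepsilon)^{-1}\int_\eta^1\mathbf 1_{\{|Z_t|\le\varepsilon\}}dt$. As $n\to\infty$ and then $\varepsilon\to0$, the three quantities
$$\mathbb EW_n^2,\qquad\mathbb E[W_nL^\varepsilon(Z^n)],\qquad\mathbb E[L^\varepsilon(Z^n)^2]$$
all tend to $\iint_{[\eta,1]^2}p_{s,t}(0,0)\,ds\,dt$. The same computation shows that $L^\varepsilon(Z)$ converges in $L^2$ to a limit $L_\eta$, the local time of $Z$ at $0$ on $[\eta,1]$. Since $L^\varepsilon(Z^n)\to L^\varepsilon(Z)$ in law, $W_n\to L_\eta$ in law. Also $\mathbb E|L_0-L_\eta|\le C\eta^{1-H}$.

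It remains to prove $L_0>0$. For fBm, the events that the local time on $[0,t]$ is positive increase with $t$, and by scaling they have the same positive probability. They thus coincide almost surely with a scale-invariant event. This event has probability one, because the stationary Gaussian process $e^{-Hu}B_{e^u}$ is mixing. For $0<\mu<\infty$, the laws on $[0,1]$ of fBm and of the fractional Ornstein–Uhlenbeck process are equivalent (Kleptsyna and Le Breton, 2002), so positivity carries over. $\square$

Let $m$ be the smallest positive even integer with $m\alpha\ge h^{1/H}$. Define
$$\delta=m\alpha,\qquad\bar S=hT\ell^{-H},\qquad\nu=\bar S/\delta,\qquad\Gamma=\ell^{2H-1}\delta/h.$$
We will cut time into blocks of length $\delta$. About $\nu$ of them contribute to $N_n$, each an amount of order $\Gamma$. Since $\delta\asymp h^{1/H}+\alpha$ and $h\le\delta^H$,
$$r_n\asymp\frac{\Gamma\sqrt\nu}{\bar S}=\frac{\ell^{2H-1}}{h\sqrt\nu},\qquad\frac{\delta^H}\Gamma\le\delta^{2H-1}\to0.\tag{11}$$

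**Lemma 5.** *Under iii, if $\nu\ge1$, then $\mathbb EN_n^2\le C(\nu\Gamma^2+\bar S^2T^{2H-2})$.*

**Proof of Lemma 5.** The term $k=0$ has second moment $O(\alpha^{2H})=O(\Gamma^2)$. We apply (6) to the other terms. Put $p=h/a$ and $q=\min(1,p)$. These functions are non-increasing, so their sums over the grid, multiplied by $\alpha$, are bounded by integrals. Since $1/2<H<1$,
$$\int_0^Tp\le C\bar S,\qquad\int_0^\ell pq\le Ch^{1/H},\qquad\int_0^Tpq\le Ch^{1/H}+\bar S^2/T.$$

For $1\le k<l$, write $s=t_k$ and $d=t_l-t_k$. Lemma 3 gives $\mathbb E[F_k^2+G_k^2]\le Cp(s)$ and $\mathbb E[F_kF_l]\le Cp(s)q(d)$. Also $\mathbb E[\Delta_kB\Delta_lB]\le C\alpha^2d^{2H-2}$. The first sum in (6) is thus at most
$$C\bar S\Big(\alpha^{2H-1}+\int_0^Tq(u)u^{2H-2}du\Big)\le C\bar S\delta^{2H-1}+C\bar S^2T^{2H-2},$$
and $\bar S\delta^{2H-1}=\nu\delta^{2H}\le\nu\Gamma^2$.

For the second sum we use the Fourier method of Hu, Nualart and Xu (2014). The function $g=K'((\cdot-x)/h)$ satisfies $|\hat g(v)|\le Ch\min(1,h|v|)$. By Parseval's identity and Lemma 3,
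$$|\mathbb E[G_kG_l]|\le C\iint|\hat g(u-v)\hat g(v)|\,e^{-c(u^2a(s)^2+v^2a(d)^2)}du\,dv\le Cp(s)p(d)q(d)\big(q(s)+q(d)\big).$$
We always have $\rho_{kl}\rho_{lk}\le C\alpha^2\ell^{4H-2}$. So the diagonal and the pairs with $d\le\ell$ contribute at most
$$Ch^{-2}\ell^{4H-2}\bar S(\alpha+h^{1/H})\le C\nu\Gamma^2.$$
For $d>\ell$ we have $p(d)=q(d)=h\ell^{-H}\le q(s)$ and $\rho_{kl}\rho_{lk}\le C\alpha^2\ell^{2H}d^{2H-2}$. These pairs contribute at most
$$CT^{2H-1}\int_0^Tpq\le CT^{2H-1}\delta+C\bar S^2T^{2H-2}.$$
Finally, $T^{2H-1}\delta\le T\ell^{2H-2}\delta\le T\ell^{3H-2}\delta/h=\nu\Gamma^2$. $\square$

The following lemma is the main lower bound.

**Lemma 6.** *Assume iii, $MT\to\mu\in[0,\infty]$ and $\nu\to\infty$. Then*
$$\lim_{\tau\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|N_n|\le\tau\Gamma\sqrt\nu\big)=0.$$

**Proof of Lemma 6.** *Step 1: independent blocks.* Let $e(t)=\min(t,1-t)$ on $[0,1]$, and $e=0$ elsewhere. Use Proposition 1 with $\psi=e'+M\delta e$. If $\tilde X$ is the solution driven by $\tilde B$, linearity gives
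$$X_t=\tilde X_t+c_0\delta^H\sum_j\xi_j\,e(t/\delta-j).$$
Let $Y_j$ be the sum of the terms of $N_n$ with $t_k\in[j\delta,(j+1)\delta)$. By (5), $Y_j$ depends only on $\tilde B$ and $\xi_j$. The $Y_j$ are therefore independent given $\tilde B$.

*Step 2: good blocks.* Fix $\gamma\in(1/2,H)$, $\eta\in(0,1)$ and $A\ge2$. Write $[\cdot]_\gamma$ for the $\gamma$-Hölder seminorm on a block. Call block $j$ *near* if
$$\eta T<j\delta\le T-\delta\quad\text{and}\quad(X_{j\delta}-x)/\delta^H\in[A+1,A+2].$$
Call it *good* if, in addition, $[\tilde X]_\gamma\le A\delta^{H-\gamma}$. Both properties depend only on $\tilde B$, since $X_{j\delta}=\tilde X_{j\delta}$.

Put $\bar W=T\ell^{-H}\delta^{H-1}\to\infty$. By Lemma 4 with $\beta=\delta$ and $w=\delta^H$, the number of near blocks divided by $\bar W$ converges in law to $L_\eta$, whatever $A$ is.

For $j\delta>\eta T$, condition on $X_{j\delta}=y$ with $|y|\le|x|+1$. Since $\operatorname{Var}X_{j\delta}\to\infty$, the increments of $\tilde X$ remain Gaussian with second moments at most $C|t-s|^{2H}$. Kolmogorov's criterion bounds the conditional mean of $[\tilde X]_\gamma$ by $C\delta^{H-\gamma}$. So the expected number of near blocks that are not good is at most $C\bar W/A$, with $C$ independent of $A$.

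Given $\varepsilon>0$, we can therefore choose $\eta$, then $c_1>0$, then $A$, so that at least $c_1\bar W$ blocks are good with probability at least $1-\varepsilon$. The constants below may depend on these choices.

*Step 3: one good block.* Put $\zeta=h/\delta^H\le1$. For $t_k$ in a good block $j$, put $y_k=(\tilde X_{t_k}-x)/\delta^H\in[1,3A]$ and $e_k=e(t_k/\delta-j)$. By (5),
$$Y_j=\sum_kF_k\Delta_kB-\Gamma\Psi(\xi_j),\qquad\Psi(\xi)=\frac1m\sum_kw_kK'\Big(\frac{y_k+c_0e_k\xi}\zeta\Big),\qquad w_k=\frac{\rho_{kk}}{\alpha\ell^{2H-1}}.$$
Lemma 3 gives $w_k\le C$. Restricting the integral defining $\rho$ to $[t_k-\eta\ell,t_k]$ gives $w_k\ge c$. If $\xi_j\ge0$, all the kernel arguments are at least $1$, and $Y_j=0$.

Let $\mathcal I=[-4(3A+1)/c_0,0]$. When $e_k\ge1/4$, the $k$-th kernel argument sweeps all of $[-1,1]$ as $\xi$ runs over $\mathcal I$. We claim that
$$\operatorname{Leb}\{\xi\in\mathcal I:|\Psi(\xi)|\ge c\}\ge c\zeta.\tag{12}$$
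If $m=2$, the only nonzero term of $\Psi$ has $e_k=1/2$, and (12) follows from $K'\not\equiv0$. If $m\ge4$, minimality of $m$ gives $\delta\le2h^{1/H}$, so $\zeta\ge1/2$. The primitive of $\Psi$ that vanishes at $0$ is
$$P(\xi)=\frac1m\sum_{k:\,e_k>0}\frac{w_k\zeta}{c_0e_k}K\Big(\frac{y_k+c_0e_k\xi}\zeta\Big).$$
Its terms are non-negative, and at least half of the indices have $e_k\ge1/4$. Hence $\int_{\mathcal I}P\ge c$, and so $\int_{\mathcal I}|\Psi|\ge\max_{\mathcal I}P\ge c$. As $|\Psi|\le C$, (12) follows.

For $\xi_j\in\mathcal I$ we have $[X]_\gamma\le C\delta^{H-\gamma}$. The same bound holds for $[B]_\gamma$, because $B_t-B_s=X_t-X_s+M\int_s^tX_r\,dr$ and $X$ is bounded on the block. It follows that $|\sum_kF_k\Delta_kB|\le C\delta^H$. This is immediate for $m=2$. For $m\ge4$, Young's (1936) bound for Riemann sums, valid since $2\gamma>1$, gives
$$\Big|\sum_kF_k\Delta_kB\Big|\le C\big(1+\delta^\gamma[X]_\gamma/h\big)\,\delta^\gamma[B]_\gamma\le C\delta^H.$$
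By (11), this is $o(\Gamma)$. With (12), we obtain $c_2>0$ such that
$$\mathbb P(Y_j=0\mid\tilde B)\ge\tfrac12,\qquad\mathbb P(|Y_j|>c_2\Gamma\mid\tilde B)\ge c\zeta.$$

*Step 4: conclusion.* Given $\tilde B$, each good block satisfies $1-Q(Y_j;c_2\Gamma)\ge c\zeta$. Moreover $\zeta\bar W=\nu$. Apply (7) conditionally, with $u=c_2\Gamma$ and $v=2\tau\Gamma\sqrt\nu$. For large $n$ this gives $\mathbb P(|N_n|\le\tau\Gamma\sqrt\nu)\le\varepsilon+C\tau$. Let $\tau\to0$ and then $\varepsilon\to0$. $\square$

**Lemma 7.** *Under iii, if $\nu$ is bounded, then the estimator is not consistent.*

**Proof of Lemma 7.** Here $h/\delta=\nu\ell^H/T\to0$. Since $\delta\le h+2\alpha$, we get $\delta\le3\alpha$ and $h/\alpha\to0$.

Use Proposition 1 at scale $\alpha$ with $\psi=e'+M\alpha e$, where now $e(t)=\min(t,2-t)$ on $[0,2]$ and $e=0$ elsewhere. Then $X_{t_k}=\tilde X_{t_k}+c_0\alpha^H\xi_{k-1}$ for $k\ge1$. Given $\tilde B$, the events $\{|X_{t_k}-x|\le h\}$, $1\le k<n$, are independent, with probabilities $\pi_k\le Ch\alpha^{-H}\le1/2$. By Jensen's inequality and Lemma 3, none of them occurs with probability at least
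$$\mathbb Ee^{-2\sum\pi_k}\ge e^{-2\sum\mathbb E\pi_k}\ge e^{-C\bar S/\alpha}\ge c.$$
In that case either $S_n=0$ or $\hat b_{n,h}(x)=(X_\alpha-X_0)/\alpha$. The latter is Gaussian with variance at least $c\alpha^{2H-2}\to\infty$. $\square$

Lemmas 8–10 assume iv. In case (b), by symmetry, we take $b\ge0$. In both cases we translate space so that $b(0)>0$. Put
$$\theta=1\text{ in case (a)},\qquad\theta=H\text{ in case (b)},\qquad\kappa=\min(\theta/2,\,1-H).$$
Let $\Theta_t=\int_0^tb(X_s)\,ds$. In case (b), $\Theta$ is non-decreasing, and for every interval $\mathcal I\subset[0,t]$,
$$\Theta_t\ge\min\Big(b(0)|\mathcal I|,\ -X_0-\max_{\mathcal I}B\Big).\tag{13}$$
Indeed, either $X\le0$ throughout $\mathcal I$, or $X_0+\Theta_s+B_s>0$ for some $s\in\mathcal I$.

The next lemma reflects Molchan's (1999) persistence exponent. Its proof adapts the use of the expected maximum and of association in Aurzada, Guillotin-Plantard and Pène (2018).

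**Lemma 8.** *Under iv(b), $\int_0^T\mathbb P(X_t\le y)\,dt\le CT^Hy^{1/H-1}$ for all $y\ge1$.*

**Proof of Lemma 8.** Monotonicity and the integral condition give $b(y)\le Cy^{1-1/H}$ for $y\ge1$. Fix $t\ge1$. Once $\Theta$ exceeds $|x_0|+\max_{[0,t]}|B|+t^H$, its derivative stays below $b(t^H)$ up to time $t$. Therefore $\mathbb E\Theta_t\le Ct^H+tb(t^H)\le Ct^H$.

Put $d=y^{1/H}$. The claim is trivial if $d>T$, so let $d\le T$. Let $X^*$ solve (1) from the value $y$ at time $t$, and put $\Theta^*=\int_t^{t+d}b(X_s^*)\,ds$. By scaling, the event $\{\max_{[d/2,d]}B\le-2y\}$ has a positive probability that does not depend on $y$. Hence (13) and stationarity of increments give $\mathbb P(\Theta^*\ge cy)\ge c$.

On $\{X_t\le y\}$ we have $X\le X^*$ after time $t$, so $\Theta_{t+d}-\Theta_t\ge\Theta^*$. For polygonal approximations of $B$, both $X_t$ and $-\Theta^*$ are non-decreasing in each increment, by comparison of ordinary differential equations. Thus (8) applies and gives
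$$\mathbb E[\Theta_{t+d}-\Theta_t]\ge cy\,\mathbb P(X_t\le y).$$
The integral of the left side over $[0,T]$ is at most $d\,\mathbb E\Theta_{2T}\le CdT^H$. $\square$

Given $R$, let $\chi_t=\mathbf 1_{\{t\le T,\ |X_t|\le R\}}$. Let $\mathcal N(d)$ be the number of intervals $[id,(i+1)d)$, $i\ge0$, that meet $\{\chi=1\}$.

**Lemma 9.** *Assume iv and let $\varepsilon>0$. For every sufficiently large $R$:*

1. *$\int_0^T\chi_t\,dt\ge T^\theta/\Lambda$ with probability at least $1-\varepsilon$.*
2. *There is an overwhelming event $\Omega_n$, contained in (9), on which for all $s\le T$ and $d\ge1$,*
$$\int_s^T\chi_rJ_{s,r}\,dr\le\Lambda,\qquad\int_s^{s+d}\chi_r\,dr\le\Lambda d^\theta.\tag{14}$$
3. *$\mathbb E[\mathcal N(d)\mathbf 1_{\Omega_n}]\le\Lambda(T/d)^\theta$ for $1\le d\le T$.*

**Proof of Lemma 9.** (1) In case (a), choose $R_0>|x_0|$ with $b(R_0)<0$, and let $\mathcal O=[0,T]$.

In case (b), we use that $\min_{[0,1]}B<0$ almost surely. By continuity and scaling, there is $\eta>0$ such that, with probability at least $1-\varepsilon/3$, $B\le-\eta T^H$ on some subinterval of $[0,T]$ of length $\eta T$. Then $\Theta_T\ge\eta T^H/2$ by (13). By Lemma 8,
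$$\mathbb E\int_0^Tb(X_t)\mathbf 1_{\{X_t>2^i\}}dt\le CT^H\sum_{j\ge i}b(2^j)2^{j(1/H-1)},$$
and the series converges by iv(b). Since $b$ is bounded, we can choose $R_0>|x_0|$ so that $\mathcal O=\{t\le T:X_t\le R_0\}$ has measure at least $cT^H$ with probability at least $1-2\varepsilon/3$.

Now work on (9). During an excursion below $-R_0$, or above $R_0$ in case (a), the drift points inward with strength at least $c$. The time $d$ elapsed since the start of the excursion satisfies $cd\le\lambda\max(d^{1/2},d^H)$, so $d\le\Lambda$. Every point of $\mathcal O$ is therefore within $\Lambda$ of the set $\{t\le T:|X_t|\le R_0\}$. This set must contain at least $|\mathcal O|/\Lambda$ points at mutual distance at least $1$. Each of them, except possibly the last, starts a subinterval of $[0,T]$ of length $c\lambda^{-2}$ on which $|X|\le R_0+1$. This proves (1) for $R\ge R_0+1$.

(2) The drift is not constant, so $\int_{-R}^R|b'|>0$ for large $R$. Proposition 2 with $v$ proportional to $|b'|\mathbf 1_{[-R,R]}$ gives
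$$J_{s,r}\le\exp\Big(1-\Lambda^{-1}\int_s^r\chi_u\,du\Big).$$
Multiplying by $\chi_r$ and integrating gives the first bound.

The second bound is trivial in case (a). In case (b), let $s_1$ and $s_2$ be the first and last times in $[s,s+d]$ with $\chi=1$. By (9), $\Theta_{s_2}-\Theta_{s_1}\le2R+\lambda d^H$. Apply Proposition 2 on $[s_1,s_2]$ with $v$ proportional to $b\mathbf 1_{[-R,R]}$.

(3) Case (a) is trivial. In case (b), $X_s\le X_t+|B_t-B_s|$ for $s\le t$. So if an interval with $i\ge1$ is counted by $\mathcal N(d)$, then on (9) we have $X\le y:=R+\lambda(2d)^H$ throughout the preceding interval. Lemma 8 gives $\mathbb E[\mathcal N(d)\mathbf 1_{\Omega_n}]\le1+Cd^{-1}T^Hy^{1/H-1}\le\Lambda(T/d)^H$. $\square$

**Lemma 10.** *Under iv, $\mathbb EN_n^2\le\Lambda h^{-2}T^{2\theta-2\kappa}$.*

**Proof of Lemma 10.** Note that $2\theta-2\kappa=\max(\theta,\,2\theta+2H-2)\ge4H-2$. Take $R\ge|x|+2$ as in Lemma 9. The right side of (6) is the expectation of a variable bounded by $Ch^{-2}T^4$, so the complement of $\Omega_n$ contributes $O(h^{-2})$. On $\Omega_n$ we have $|F_k|+|G_k|\le C\chi_t$ for $t\in[t_k,t_{k+1})$.

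By the second bound in (14) and a dyadic decomposition, the first sum in (6) contributes at most
$$C\,\mathbb E\Big[\mathbf 1_{\Omega_n}\iint\chi_t\chi_r\phi(t-r)\,dt\,dr\Big]\le\Lambda T^\theta\sum_{1\le2^j\le T}2^{j(\theta+2H-2)}\le\Lambda T^{2\theta-2\kappa}.$$

Since $b'$ is bounded, $\rho(\underline t,r)\le C\rho(t,r)$. For the second sum it therefore suffices to bound, on $\Omega_n$,
$$\mathcal T=\iint_{t<r}\chi_t\chi_r\,\rho(t,r)\rho(r,t)\,dt\,dr.$$
Insert $\rho(t,r)=\int_0^tJ_{s,t}\phi(r-s)\,ds$ and $\rho(r,t)=\int_0^rJ_{v,r}\phi(t-v)\,dv$. For $r>t\vee v$ we have $\phi(r-s)\le\phi((t\vee v)-s)$ and $J_{v,r}=J_{v,t\vee v}J_{t\vee v,r}$. Integrating first in $r$, by (14), gives
$$\mathcal T\le\Lambda\int_0^T\chi_t\Big(\rho(t,t)^2+\int_0^tJ_{s,t}\int_t^T\phi(v-s)\phi(v-t)\,dv\,ds\Big)dt.$$

Let $f(u)=\int_u^{2T}y^{4H-4}dy$, so that $f(u)\ge cu^{4H-3}$ for $u\le T$. Splitting at $v-t=t-s$ shows that the innermost integral is at most $Cf(t-s)$. By symmetry and $J\le1$,
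$$\rho(t,t)^2\le2\int_0^tJ_{s,t}\phi(t-s)\int_s^t\phi(t-v)\,dv\,ds\le C\int_0^tJ_{s,t}f(t-s)\,ds.$$
Hence
$$\mathcal T\le\Lambda\int_0^Tf(u)\,\Xi(u)\,du,\qquad\Xi(u)=\int_u^T\chi_tJ_{t-u,t}\,dt.$$

For $t\in[iu,(i+1)u)$ we have $J_{t-u,t}\le J_{iu,t}$. The first bound in (14) thus gives $\Xi(u)\le\Lambda\mathcal N(u)$, and the second gives $\Xi(u)\le\Lambda T^\theta$. By Lemma 9(3), $\mathbb E[\Xi(u)\mathbf 1_{\Omega_n}]\le\Lambda T^\theta(1\vee u)^{-\theta}$. By Fubini's theorem,
$$\mathbb E[\mathcal T\mathbf 1_{\Omega_n}]\le\Lambda T^\theta\int_0^{2T}y^{4H-3}(1\vee y)^{-\theta}dy\le\Lambda(T^\theta+T^{4H-2}),$$
where logarithms are absorbed in $\Lambda$. $\square$

We can now prove the main results. Recall $\ell$ and $r_n$ from (3).

**Theorem 11.** *Assume i, ii and iii, and fix $x\in\mathbb R$.*

1. *The estimator $\hat b_{n,h}(x)$ is consistent if and only if $r_n\to0$.*
2. *A bandwidth sequence that makes it consistent exists if and only if $H<3/5$ or $TM^{5H-2}\to\infty$.*
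3. *If $hT\ell^{-H}/(h^{1/H}+\alpha)\to\infty$, then*
$$N_n/S_n=O_{\mathbb P}(r_n+T^{H-1}),\qquad\lim_{\tau\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|N_n|\le\tau r_nS_n\big)=0.$$
*If moreover $b\equiv0$, the error has exact order $r_n$ in probability, and for $H\ge3/5$ its absolute value tends to infinity in probability.*

**Proof of Theorem 11.** The hypothesis of (3) is $\nu\to\infty$. Both displayed claims are tightness statements, so we may pass to a subsequence on which $MT$ converges in $[0,\infty]$. Lemma 4 with $\beta=\alpha$, $w=h$ and $\eta=0$ shows that $S_n/\bar S$ converges in law to $L_0\int K>0$. Here the term $k=0$ is $O(1/\nu)$. Lemmas 5 and 6, with (11), now give both claims. If $b\equiv0$, then $I_n=0$ and $r_n^2\ge T^{5H-3}h^{1/H-3}\ge T^{2H-2}$, which gives the rest of (3).

Lemma 3, Gaussian concentration on each sampling interval and a union bound give $\sup_{t\le T}|X_t-X_{\underline t}|=O_{\mathbb P}(\alpha^H\sqrt{\log n})$. By ii and $n=T/\alpha$,
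$$I_n=O_{\mathbb P}\big(h+\alpha^H\sqrt{\log n}\big)=o_{\mathbb P}(1).\tag{15}$$

If $r_n\to0$, then $\nu\to\infty$ by (11), and consistency follows from (3). Otherwise there is a subsequence on which $r_n\ge c$ and $\nu$ either tends to infinity or stays bounded. Part (3) rules out consistency in the first case, and Lemma 7 does so in the second. This proves (1).

Since $r_n^2\ge\ell^{5H-2}/T$, a consistent bandwidth requires $\ell^{5H-2}/T\to0$. When this holds, $h=(\ell^{5H-2}/T)^{1/4}$ gives $r_n\to0$. For $H<3/5$ the condition always holds, because $\ell\le T$. For $H\ge3/5$ it forces $\ell=1/M$ eventually, and is equivalent to $TM^{5H-2}\to\infty$. This proves (2). $\square$

**Theorem 12.** *Assume i, ii and iv. Let $\kappa=1-H$ in case (a) and $\kappa=\min(H/2,1-H)$ in case (b). If $h^{-2}T^{-\kappa'}\to0$ for some $\kappa'<\kappa$, then the estimator is consistent at every $x$, and*
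$$\hat b_{n,h}(x)-b(x)=O_{\mathbb P}\big(h+\alpha^H\sqrt{\log n}+h^{-2}T^{-\kappa'}\big).$$

**Proof of Theorem 12.** Since $b$ is bounded, (15) follows from the corresponding bound for the increments of $B$. Fix $\varepsilon>0$. Apply Proposition 2 with $v=K((\cdot-x)/h)/\|K\|_\infty$ and $\pi(r)=\underline r$. Together with Lemma 9(1), this gives $1+S_n\ge hT^\theta/\Lambda$ with probability at least $1-2\varepsilon$. The right side tends to infinity. By Lemma 10, $|N_n|/S_n\le\Lambda h^{-2}T^{-\kappa}$ with probability at least $1-3\varepsilon$. Since $\Lambda=T^{o(1)}$, the result follows from (10). $\square$

**Corollary 13.** *Assume i and ii. Let $b$ be bounded, non-increasing and $C^1$ with bounded derivative, and suppose that $b$ vanishes somewhere. At any point $x$, a bandwidth sequence that makes the estimator consistent exists if and only if $b\not\equiv0$ or $H<3/5$. In that case $h=1/\log T$ works.*

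**Proof of Corollary 13.** If $b\not\equiv0$, it either takes both signs, or has one sign and vanishes on a half-line. So iv holds and Theorem 12 applies. If $b\equiv0$, use Theorem 11 with $M=0$. $\square$

**Remark.** The power in iv(b) cannot be improved. Suppose that $b\ge0$ is non-increasing and Lipschitz, with $b(y)\ge cy^{-\beta}$ for large $y$ and some $0\le\beta<1/H-1$. Choose $H'>H$ with $1-\beta H'>H'$. Almost surely $B_t=o(t^{H'})$. For large $t$, the inequality $\Theta_t\le t^{H'}$ would give $X\le2t^{H'}$ on $[0,t]$, and hence $\Theta_t\ge ct^{1-\beta H'}$, a contradiction. Thus $X_t\to\infty$. For sufficiently negative $x$, the denominator of (2) then vanishes with probability bounded away from zero.

We do not treat the borderline decay $y^{1-1/H}$, and we do not claim that the rate in Theorem 12 is optimal. The lower bounds of Theorem 11 concern the estimator (2) and are not minimax bounds.

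## References

Aurzada, F., Dereich, S., 2013. Universality of the asymptotics of the one-sided exit problem for integrated processes. Ann. Inst. Henri Poincaré Probab. Stat. 49, 236–251.

Aurzada, F., Guillotin-Plantard, N., Pène, F., 2018. Persistence probabilities for stationary increment processes. Stochastic Process. Appl. 128, 1750–1771.

Bandi, F.M., Phillips, P.C.B., 2003. Fully nonparametric estimation of scalar diffusion models. Econometrica 71, 241–283.

Comte, F., Marie, N., 2019. Nonparametric estimation in fractional SDE. Stat. Inference Stoch. Process. 22, 359–382.

Han, Y., Zhang, D., 2022. Nonparametric estimation for stochastic differential equations driven by fractional Brownian motion. arXiv:2205.00144.

Hu, Y., Nualart, D., 2010. Parameter estimation for fractional Ornstein–Uhlenbeck processes. Statist. Probab. Lett. 80, 1030–1038.

Hu, Y., Nualart, D., Xu, F., 2014. Central limit theorem for an additive functional of the fractional Brownian motion. Ann. Probab. 42, 168–203.

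Hu, Y., Nualart, D., Zhou, H., 2019. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. Stochastics 91, 1067–1091.

Kleptsyna, M.L., Le Breton, A., 2002. Statistical analysis of the fractional Ornstein–Uhlenbeck type process. Stat. Inference Stoch. Process. 5, 229–248.

Marie, N., 2023. On a calculable Skorokhod's integral based projection estimator of the drift function in fractional SDE. arXiv:2307.04949.

Molchan, G.M., 1999. Maximum of a fractional Brownian motion: probabilities of small values. Comm. Math. Phys. 205, 97–111.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, 2nd ed. Springer.

Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford University Press.

Pipiras, V., Taqqu, M.S., 2000. Integration questions related to fractional Brownian motion. Probab. Theory Related Fields 118, 251–291.

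Pitt, L.D., 1982. Positively correlated normal variables are associated. Ann. Probab. 10, 496–499.

Saussereau, B., 2014. Nonparametric inference for fractional diffusion. Bernoulli 20, 878–918.

Wang, Q., Phillips, P.C.B., 2009. Asymptotic theory for local time density estimation and nonparametric cointegrating regression. Econometric Theory 25, 710–738.

Young, L.C., 1936. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 67, 251–282.
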